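# Normalized energy distance and the existence of exact two-sample survival tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy and kernel statistics of Matabuena and Madrid Padilla compare two Kaplan–Meier estimators after rescaling each to mass one. Their population value is zero when the two lifetime densities are proportional. We ask whether this hypothesis can be tested with rejection probability exactly $\alpha$ when censoring is unknown. It can if the groups share a censoring law. If they need not, every exact test has power $\alpha$ against every alternative, at every sample size. We derive this from a classification of all two-sample hypotheses that do not depend on the time scale. Under common censoring, a nontrivial exact test exists if and only if the hazard ratio is a piecewise rational function of the survival ratio, with bounded degree and a bounded number of pieces. Under separate censoring it must be piecewise constant. We also determine, at each sample size, which alternatives an exact test can detect.

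## 1 Introduction

Permutation tests are attractive for comparing survival curves because their null rejection probability is known at every sample size. With right censored data, the usual guarantee needs the groups to share both the lifetime law and the censoring law. When the censoring laws differ, imputation restores the level approximately (Wang, Lagakos and Gray, 2010). For equality of the lifetime laws there are also tests with finite-sample guarantees (Jennrich, 1984; ter Schure et al., 2024).

Matabuena and Madrid Padilla (2019) proposed permutation tests based on Kaplan–Meier versions of energy distance and maximum mean discrepancy. To keep these distances nonnegative, they divide each Kaplan–Meier estimator by its total mass. The statistics then compare the lifetime laws conditional on the event occurring within the study period.

In a cure model with sufficient follow-up, these are the laws of the uncured patients, and their equality is of interest in itself. Li and Feng (2005) test it with a Cramér–von Mises statistic justified asymptotically. Dobler and Musta (2024) compare the means by a permutation test that is exact for exchangeable samples and asymptotically valid otherwise. Shen, Qin and Costantino (2007) observed that the uncensored times alone can be used when censoring is the same in both groups.

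We ask whether any resampling scheme, applied to any statistic, is exact for the normalized hypothesis under unequal censoring. More generally, which two-sample hypotheses can be tested exactly? Existence questions of this kind go back to Halmos (1946) and Linnik (1968). For multinomial data, McCormack (2025) characterizes the existence of unbiased tests through polynomials. Here a test is an arbitrary measurable function of continuous data, and the nuisance parameters are functions. We know of no earlier classification for two censored samples.

### 1.1 Summary of results

Group $j\in\{0,1\}$ has $n_j$ subjects, with lifetimes $T\sim P_j$ and censoring times $C\sim Q_j$, all independent. We observe $X=\min(T,C)$ and $\delta=1\{T\le C\}$, and write $n=n_0+n_1$.

Fix $\tau<\infty$. The censoring laws have densities on $[0,\tau]$. The hazards $\lambda=(\lambda_0,\lambda_1)$ are bounded, positive and right-continuous on $[0,\tau)$. Put
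$$S_j=1-P_j,\quad f_j=\lambda_jS_j,\quad \rho=S_1/S_0,\quad G_j=1-Q_j,\quad H_j=S_jG_j .$$
Under **common censoring**, all pairs with $Q_0=Q_1$ are permitted. Under **separate censoring**, all pairs are permitted. Follow-up is *full* if $G_0,G_1>0$ on $[0,\tau)$.

A *time change* is an increasing piecewise linear bijection $g$ of $[0,\tau]$. It sends $\lambda$ to $\lambda^g=g'\cdot(\lambda\circ g)$, where $g'$ is the right derivative. A nonempty set $\mathcal H$ of hazard pairs is **invariant** if it is closed under time changes.

Fix $\alpha\in(0,1)$. A possibly randomized test $\phi$ is **exact** (similar) for $\mathcal H$ if $E\phi=\alpha$ for all $\lambda\in\mathcal H$ and all permitted censoring laws. It **detects** $\lambda^*$ if $E\phi\ne\alpha$ at $\lambda^*$ for some permitted censoring laws. It is **trivial** if it detects nothing.

We prove the following.

- For every invariant hypothesis and sample size, we characterize the alternatives that exact tests can detect (Theorem 1).
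- We classify the invariant hypotheses that have a nontrivial exact test, under both kinds of censoring (Theorem 2).
- For the odds-rate models of Section 2, indexed by $\gamma$, we find the smallest value of $\min(n_0,n_1)$ at which such a test exists (Theorem 3).

| Hypothesis | Common censoring | Separate censoring |
|---|---|---|
| Equal normalized laws ($\gamma=-1$) | 1 | never |
| Proportional hazards ($\gamma=0$) | 2 | 2 |
| Proportional odds ($\gamma=1$) | 3 | never |
| Other integer $\gamma$ | $1+\lvert\gamma+1\rvert$ | never |
| Noninteger $\gamma$ | never | never |

### 1.2 Outline

Section 2 identifies the hypothesis behind the normalized statistics. Section 3 constructs exact tests, and Section 4 states the main theorems. Section 5 examines the ordinary permutation test in an example, and Section 6 discusses limitations. The theorems are proved in the appendices.

## 2 Background on normalized energy distance

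The energy distance between distribution functions $P$ and $R$ on the line is $2\int(P-R)^2dt$ (Székely and Rizzo, 2013). Under full follow-up, the statistics of Matabuena and Madrid Padilla estimate this distance, or its kernel analogue, between the laws $P_j'=P_j/P_j(\tau)$ on $[0,\tau]$. The limit is zero exactly when
$$f_1=\theta f_0\ \text{ on }[0,\tau)\quad\text{for some }\theta>0. \tag{1}$$

This is the case $\gamma=-1$ of the invariant hypothesis
$$\mathcal H_\gamma:\qquad \lambda_1/\lambda_0=\theta\rho^{\gamma}\ \text{ on }[0,\tau)\quad\text{for some }\theta>0 .$$
For $\gamma\neq0$ the condition reads $S_1^{-\gamma}-1=\theta(S_0^{-\gamma}-1)$. These are the odds-rate models of Harrington and Fleming (1982) and Dabrowska and Doksum (1988), with any real index allowed.

## 3 Methodology

### 3.1 Construction of statistics

We look for equations in the lifetime laws from which censoring factors out.

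A **form** in $m\ge0$ times is a real polynomial $F$ in the symbols $S_j(t_l),f_j(t_l)$, for $j=0,1$ and $l=1,\dots,m$, such that for each $l$:

1. all monomials have the same total degree $k_l\ge1$ in the four symbols at $t_l$;
2. all monomials have the same total degree $e_l\in\{0,1\}$ in $f_0(t_l),f_1(t_l)$.

Let $a_{lj}$ be the total degree of a monomial in $S_j(t_l),f_j(t_l)$. Under common censoring, $F$ is **admissible** if $\sum_l a_{lj}\le n_j$ for both $j$ in every monomial. Under separate censoring we also require that the numbers $a_{lj}$ be the same for all monomials.

A pair $\lambda$ *satisfies* $F$ if its value $F(\lambda;t)$ is zero for all $0<t_1<\dots<t_m<\tau$. An **identity** of $\mathcal H$ is a form satisfied by every member of $\mathcal H$. For example, $f_0(t_1)f_1(t_2)-f_1(t_1)f_0(t_2)$ is an identity of (1). It is admissible only under common censoring.

Let $F$ be admissible. For each monomial, choose disjoint sets of subjects, the $l$th containing $a_{lj}$ subjects from group $j$. Define a random measure $\nu_l$ on $[0,\tau]$ from the $l$th set.

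- If $e_l=0$, let $\nu_l$ be Lebesgue measure up to the smallest $X$ in the set.
- If the monomial contains $f_j(t_l)$, designate one member from group $j$. Let $\nu_l$ be a unit mass at its time if that time is uncensored and is the smallest in the set. Otherwise let $\nu_l=0$.

The mean density of $\nu_l$ is $H_0^{a_{l0}}H_1^{a_{l1}}$, multiplied by $\lambda_j$ in the second case. Restrict $\nu_1\otimes\dots\otimes\nu_m$ to increasing tuples, and sum over the monomials with their coefficients. This gives a random signed measure $Z_F$, with total variation bounded by a constant, such that
$$EZ_F(dt)=F(\lambda;t)\,\Omega(t)\,dt,\qquad \Omega(t)=\prod_lG_0(t_l)^{a_{l0}}G_1(t_l)^{a_{l1}}. \tag{2}$$
Admissibility makes $\Omega$ the same for all monomials. For $F=f_0S_1-f_1S_0$, the total mass of $Z_F$ is the pair score of Gehan (1965).

With a copy $Z_F'$ computed from other subjects, define the kernel statistic
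$$V_F=c\iint e^{-\|t-t'\|^2}Z_F(dt)\,Z_F'(dt'), \tag{3}$$
where $c>0$ is small enough that $|V_F|\le1$. The Gaussian kernel has a positive Fourier transform. Hence $EV_F\ge0$, with equality if and only if $F\Omega=0$ almost everywhere. Under full follow-up, right-continuity shows that this happens exactly when $\lambda$ satisfies $F$.

### 3.2 Permutation tests

For integer $\gamma$ there is a simple test of $\mathcal H_\gamma$. Without looking at the data, form disjoint sets, each with one index subject and $|\gamma+1|$ companions. The companions come from the opposite group if $\gamma\ge0$, and from the same group if $\gamma\le-2$. Keep the time of an index subject if it is uncensored and precedes the times of all its companions.

Under common censoring, or under any censoring when $\gamma=0$, a kept time from group $j$ has density proportional to a censoring factor shared by both groups, multiplied by
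$$u_j=f_jS_{1-j}^{\gamma+1}\quad(\gamma\ge-1),\qquad u_j=f_jS_j^{-\gamma-1}\quad(\gamma\le-1). \tag{4}$$
In both cases $u_1/u_0=\rho^{-\gamma}\lambda_1/\lambda_0$. Under $\mathcal H_\gamma$, and given which subjects are kept, the kept times are therefore i.i.d.

Apply the uncensored energy permutation test to the kept times. Randomize at the critical value, and reject with probability $\alpha$ if either sample is empty. This test is exact.

Under full follow-up it is also consistent, as the numbers of index subjects in both groups grow. With $D_j$ kept times in group $j$, the permutation mean of the energy distance is $O(1/D_0+1/D_1)$, so the critical value tends to zero. The observed distance has a positive limit outside $\mathcal H_\gamma$.

For $\gamma=-1$ there are no companions, and we recover the reduction of Shen, Qin and Costantino (2007). For $\gamma=0$, the underlying identity is the one used by Gill and Schumacher (1987).

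## 4 Theory

Our first theorem says that the statistics $Z_F$ detect everything that any exact test can detect.

**Theorem 1.** *Let $\mathcal H$ be invariant. Fix $n_0,n_1$ and either kind of censoring. Some exact test detects $\lambda^*$ if and only if $\lambda^*$ violates an admissible identity of $\mathcal H$. In that case, one exact test has power greater than $\alpha$ at $\lambda^*$ for all permitted censoring laws with full follow-up.*

*In particular, a nontrivial exact test exists if and only if $\mathcal H$ has a nonzero admissible identity.*

To make the condition explicit, let $\mathcal R(m,d)$ be the following class of hazard pairs. The interval $[0,\tau)$ can be partitioned into at most $m$ intervals, on each of which
$$A_0(\rho)\,\lambda_0=A_1(\rho)\,\lambda_1$$
for polynomials $A_0,A_1$ of degree at most $d$, not both zero. The partition and the polynomials may depend on the pair, and the polynomials may change between intervals. Thus $\mathcal R(m,0)$ consists of the pairs whose hazard ratio is a step function with at most $m$ steps.

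**Theorem 2.** *Let $\mathcal H$ be invariant.*

1. *Under common censoring, $\mathcal H$ has a nontrivial exact test at some sample size if and only if $\mathcal H\subset\mathcal R(m,d)$ for some $m,d$.*
2. *Under separate censoring, the condition is $\mathcal H\subset\mathcal R(m,0)$ for some $m$. The class $\mathcal R(m,0)$ itself has such a test if and only if $\min(n_0,n_1)\ge2m$.*
3. *Each class in parts 1 and 2 has, under the corresponding censoring, exact unbiased tests that are consistent as $n_0,n_1\to\infty$ against every pair outside the class, provided follow-up is full.*

So, under separate censoring, an invariant hypothesis with continuous hazard ratios has a nontrivial exact test only if it implies proportional hazards.

**Theorem 3.** *Under common censoring, $\mathcal H_\gamma$ has a nontrivial exact test if and only if*
$$\gamma\in\mathbb Z\quad\text{and}\quad\min(n_0,n_1)\ge1+|\gamma+1|.$$
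*Under separate censoring, it has one if and only if $\gamma=0$ and $\min(n_0,n_1)\ge2$. The restrictions on $\gamma$ remain necessary when the hypothesis also specifies a value $\theta\ne1$.*

McCormack (2025) finds that log-linear multinomial hypotheses have nontrivial unbiased tests exactly when their coefficients can be taken rational. Here rational indices are not enough. Two deaths never coincide, so a form is at most linear in the densities at each time, and a square root cannot be removed by squaring.

We can now answer the opening question.

**Corollary.** *Consider hypothesis (1) under separate censoring, at any sample size.*

1. *Every exact test and every unbiased level-$\alpha$ test is trivial.*
2. *A bounded statistic with mean zero throughout the null has mean zero under every alternative.*
3. *A possibly randomized p-value that is uniform throughout the null is uniform under every alternative.*

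*The conclusions persist if the requirements are imposed only for $Q_0,Q_1$ in an arbitrarily small total variation neighbourhood of one given censoring law.*

Theorem 3 has a similar consequence in the proportional odds model. Under separate censoring, a confidence set for $\theta$ with coverage exactly $1-\alpha$ contains each value other than $1$ with probability $1-\alpha$, whatever the true value.

## 5 Example

The ordinary permutation test, which relabels all subjects, is not exact for (1) even under common censoring. Take $n_0=n_1=k$, censoring times uniform on $(1,2)$, and
$$P_j=p_j\,U(0,1)+(1-p_j)\,U(3,4),\qquad p_0=0.2,\quad p_1=0.8 .$$
The hazards vanish on $(1,2)$, which the assumptions of Matabuena and Madrid Padilla allow. Hypothesis (1) holds with $\tau=2$.

All observed deaths precede all censoring times. Their normalized $V$-statistic with Euclidean distance is therefore the ordinary energy distance $\mathcal E$ between the two samples of death times. If these have sizes $D_0,D_1$, then
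$$\frac{D_0D_1}{D_0+D_1}\,\mathcal E\ \Rightarrow\ \xi=2\int_0^1\mathbb B(t)^2dt,$$
where $\mathbb B$ is a Brownian bridge. The same limit holds conditionally after random relabelling, by convergence of the permutation empirical process (van der Vaart and Wellner, 1996, Section 3.7).

The scaling factor is asymptotic to $0.16k$ for the data and to $0.25k$ after relabelling. The rejection probability thus tends to $P(\xi>0.64\,q)$, where $q$ is the $1-\alpha$ quantile of $\xi$. This lies strictly between $\alpha$ and $1$.

The test therefore exceeds its level as a test of (1), and it is inconsistent as a test of $P_0=P_1$ on $[0,\tau]$. Theorem 1 of Matabuena and Madrid Padilla (2019) needs to exclude alternatives of the form (1). Under common censoring, permuting only the death times among the uncensored subjects makes their statistic exact for (1). By the Corollary, no such repair with any power exists under separate censoring.

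## 6 Final remarks

Normalizing the Kaplan–Meier estimators replaces a hypothesis that can be tested exactly under any independent censoring by one that can be tested exactly only under common censoring. Proportional odds behaves in the same way.

The negative results concern exact equality of the rejection probability to $\alpha$. They do not exclude conservative tests or asymptotic calibration. The tests of Section 3 can discard information, and we make no claim about their efficiency. Hypotheses that depend on the time scale, such as equality of restricted means, are outside the classification.

## Appendix A. Proof of Theorem 1

If $\lambda^*$ violates an admissible identity $F$, take
$$\phi=\alpha+c\int\operatorname{sgn}F(\lambda^*;t)\,Z_F(dt)$$
with $c>0$ small. By (2), this test is exact and has power $\alpha+c\int|F(\lambda^*;t)|\,\Omega(t)\,dt$ at $\lambda^*$. Under full follow-up the integral is positive, by right-continuity. Every nonzero form is violated by some pair, since the possible values of the symbols fill an open set.

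For the converse, take $\tau=1$ and suppose that $\lambda^*$ satisfies every admissible identity of $\mathcal H$. Call a bounded statistic *centred* if its mean is zero for all $\lambda\in\mathcal H$ and all permitted censoring laws. Let $\psi(x,\delta)$, with $(x,\delta)\in(0,1)^n\times\{0,1\}^n$, be centred and satisfy $|\psi|\le1$. We show that its mean is zero at $\lambda^*$. Taking $\psi=\phi-\alpha$ then proves the theorem.

### A.1 Reduction to ranks on a grid

Divide $[0,1)$ into cells $I_b=[(b-1)/M,b/M)$, and let $b(x)$ be the index of the cell containing $x$. A *grid statistic* depends only on $\delta$, the indices $b(x_i)$, and the ordering of $x_1,\dots,x_n$.

We use Ramsey's theorem: given $n$, $K$ and a number of colours, there is an $L$ such that every colouring of the $n$-subsets of $\{1,\dots,L\}$ has a $K$-subset whose $n$-subsets all have one colour. Using it to make a procedure depend only on order is a known device in computer science (Yao, 1981; Naor and Stockmeyer, 1995).

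**Lemma 1.** *For almost every $y\in I_1\times\dots\times I_M$ there is a centred grid statistic $\psi_y$, bounded by $1$, that equals $\psi(y_{b(x_1)},\dots,y_{b(x_n)},\delta)$ whenever the $x_i$ lie in distinct cells.*

*Proof.* For almost every $y$, each $y_b$ is interior to its cell, and each tuple $(y_{b_1},\dots,y_{b_n})$ with distinct indices is a Lebesgue point of every $\psi(\cdot,\delta)$. Fix such a $y$ and an integer $N\ge n$.

For small $\eta>0$, put $J_{b,i}=[y_b+(i-1)\eta,\ y_b+i\eta)$, where $1\le i\le L$. For index vectors $\mathbf b,\mathbf i$ of length $n$, let $\Psi(\mathbf b,\mathbf i,\delta)$ be the average of $\psi(\cdot,\delta)$ over $\prod_qJ_{b_q,i_q}$. Colour the set $\{i_1<\dots<i_n\}$ by the list of numbers
$$\Psi\big(\mathbf b,(i_{\sigma(1)},\dots,i_{\sigma(n)}),\delta\big),$$
taken over all $\mathbf b$, $\delta$ and permutations $\sigma$, and rounded down to multiples of $1/N$.

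The number of colours depends only on $n,M,N$. We can therefore fix $L$, independently of $\eta$, so that there is a monochromatic set $i_1<\dots<i_{MN}$. Now choose $\eta$ so small that $J_{b,i}\subset I_b$ for all $b,i$, and
$$|\Psi(\mathbf b,\mathbf i,\delta)-\psi(y_{b_1},\dots,y_{b_n},\delta)|\le1/N$$
whenever $\mathbf b$ has distinct entries. The common colour defines a grid statistic $\psi^{(N)}$, with $\sigma$ read as the rank vector of $x$.

Divide $[0,1)$ into $MN$ equal subcells. Let $g$ map the $q$th subcell affinely and increasingly onto $J_{\lceil q/N\rceil,i_q}$. This map is increasing, and it agrees with a time change outside a set of arbitrarily small measure. Applying a time change to the observations preserves $\mathcal H$ and the permitted censoring laws. Since the observations have densities, $\psi(g(x_1),\dots,g(x_n),\delta)$ is centred.

Let $\pi(x,\delta)$ be any null density, and let $\pi_N$ be its average over products of subcells. On a product of $n$ distinct subcells, $\psi^{(N)}(\cdot,\delta)$ is constant and within $1/N$ of the average of this transformed statistic. Hence
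$$|E\psi^{(N)}|\le 2\|\pi-\pi_N\|_1+\frac1N+2P(\text{two observations share a subcell})\longrightarrow0 .$$
Grid statistics form a finite-dimensional space. Any limit point of $\psi^{(N)}$ has the required properties. ∎

### A.2 The mean of a grid statistic

For $a=(a_0,a_1)$, write $H^a=H_0^{a_0}H_1^{a_1}$ and $|a|=a_0+a_1$. Put $\beta=G_1'/G_1-G_0'/G_0$. The *basic differentials* of degree $a$ are
$$H^a\lambda_j\,dt\quad(a_j\ge1),\qquad H^a\beta\,dt\quad(a_0,a_1\ge1).$$
They are polynomial in $G_j,G_j'$, so they make sense where $G_j$ vanishes. Those of the second kind are zero under common censoring.

**Lemma 2.** *The mean of a grid statistic is a finite linear combination of terms*
$$\prod_{b=1}^{M-1}H^{a^{(b)}}(b/M)\int_{s_1<\dots<s_p,\ s_l\in I_{b_l}}\omega_1(s_1)\cdots\omega_p(s_p), \tag{5}$$
*where $p\ge0$, the $\omega_l$ are basic, and all the degrees sum to at most $(n_0,n_1)$ coordinatewise. The coefficients do not depend on the lifetime or censoring laws.*

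*Proof.* An uncensored observation in group $j$ has subdistribution $H_j\lambda_jdt$, and a censored one has $-dH_j-H_j\lambda_jdt$. The probability of given cells, ordering and indicators is a product over the cells of iterated integrals of these differentials. Its total degree is $(n_0,n_1)$.

We remove the nonbasic differentials $H^a\,dH_j/H_j$, where $a_j\ge1$, by the standard reduction of iterated integrals (Chen, 1977). Differentiation gives
$$H^a\frac{dH_j}{H_j}=\frac{d(H^a)}{|a|}+(-1)^j\frac{a_{1-j}}{|a|}H^a(\lambda_1-\lambda_0-\beta)\,dt .$$
The last term is zero or a combination of basic differentials.

Integrate $d(H^a)$ between its two neighbouring limits. In each resulting term, $H^a$ either multiplies a neighbouring differential, preserving its kind, or is evaluated at an endpoint of the cell. The number of nonbasic differentials falls by one, and the total degree does not increase. Repeat, and use $H_j(0)=1$ and $H_j(1)=0$. ∎

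**Lemma 3.** *Every centred grid statistic has mean zero at $\lambda^*$, for all permitted censoring laws.*

*Proof.* Fix $\lambda\in\mathcal H$, and regard the expansion in Lemma 2 as a functional of $(G_0,G_1)$. It is polynomial along lines and vanishes at permitted pairs.

Let $G_0,G_1$ be any Lipschitz functions with values $1$ at $0$ and $0$ at $1$, taken equal under common censoring. The line from the pair of uniform laws to $(G_0,G_1)$ stays permitted for a positive distance. So the functional vanishes at $(G_0,G_1)$ too.

Substitute $G_0=G$ and $G_1=e^hG$, where $h$ is continuous and piecewise linear with $h(0)=0$. Under common censoring take $h=0$. Then $\beta$ becomes the right derivative $h'$, and
$$\sum_\kappa\ \prod_bG(b/M)^{k^{(b)}}\int_{s_1<\dots<s_p,\ s_l\in I_{b_l}}c_\kappa(\lambda,h;s)\prod_lG(s_l)^{k_l}\,ds=0. \tag{6}$$
The index $\kappa$ records $p$, the cells $b_l$, and the exponents $k^{(b)}\ge0$ and $k_l\ge1$. The coefficients $c_\kappa$ are bounded, right-continuous in $s$, and free of $G$. We consider them only for $s_l$ interior to their cells. No derivative of $G$ remains, so (6) extends to bounded pointwise limits on $(0,1)$.

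We claim that every $c_\kappa$ vanishes. Otherwise choose a nonzero one with $p$ maximal. There are closed intervals $E_1<\dots<E_p$, interior to the relevant cells, with $\int_{E_1\times\dots\times E_p}c_\kappa\ne0$. Let $G$ equal $v_b$ at $b/M$, $z_l$ on $E_l$, and zero elsewhere.

A term of (6) that contributes to the monomial $\prod_bv_b^{k^{(b)}}\prod_lz_l^{k_l}$ needs an integration variable in each $E_l$. By maximality it has exactly one in each, so its index is $\kappa$. The coefficient of this monomial is then nonzero, a contradiction.

Let $t$ list, in increasing order, the $s_l$ and the grid points with $k^{(b)}>0$.

- Under common censoring, $c_\kappa$ is an admissible form evaluated at $(\lambda;t)$. Each $s_l$ carries one density factor, and the grid points carry none.
- Under separate censoring, $c_\kappa$ is a polynomial in the numbers $e^{h(t_l)}$ and $h'(s_l)$. These vary freely over an open set, so each of its coefficients vanishes. Each coefficient is an admissible form: the exponent of $e^{h(t_l)}$ fixes $a_{l1}$, and $s_l$ carries a density exactly when $h'(s_l)$ is absent.

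These forms do not depend on $\lambda$ or $s$. Each vanishes at a fixed tuple $t$ for all $\lambda\in\mathcal H$. Every increasing tuple is $g(t)$ for some time change $g$, and
$$F(\lambda^g;t)=F(\lambda;g(t))\prod_lg'(t_l)^{e_l}.$$
By invariance the forms are identities of $\mathcal H$, so $\lambda^*$ satisfies them.

Finally, these same forms are the coefficients obtained by grouping the terms (5) according to their censoring factors. The expansion therefore vanishes at $\lambda^*$ for all permitted censoring laws. ∎

### A.3 Conclusion

Let $E^*,P^*$ refer to $\lambda^*$ and any permitted censoring laws. Let $B_M$ be the event that the observations lie in distinct cells. Lemmas 1 and 3 give, for almost every $y$,
$$\big|E^*\big[\psi(y_{b(X_1)},\dots,y_{b(X_n)},\delta)\,1_{B_M}\big]\big|\le P^*(B_M^c).$$
Averaging over uniform $y$ replaces $\psi$ by its averages over products of cells. Along $M=2^k$, these converge boundedly and almost everywhere to $\psi$, while $P^*(B_M^c)\to0$. Hence $E^*\psi=0$. ∎

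## Appendix B. Proof of Theorem 2

Put $r=2(d+1)$ and
$$w=(\rho^a\lambda_j)_{0\le a\le d,\ j=0,1}\in\mathbb R^r .$$
Then $\lambda\in\mathcal R(m,d)$ exactly when $[0,\tau)$ splits into at most $m$ intervals, on each of which $w$ stays in a hyperplane through the origin. Call a set of $r$ times in $(0,\tau)$ a *basis* if its values of $w$ span $\mathbb R^r$. Bases are *successive* if each lies entirely to the left of the next.

**Lemma 4.** *$\lambda\in\mathcal R(m,d)$ if and only if there are no $m$ successive bases.*

*Proof.* Given such a partition, every basis straddles one of its at most $m-1$ boundaries. Successive bases straddle different boundaries, so there cannot be $m$ of them.

For the converse, use induction on $m$. If there is no basis, $w$ lies in a hyperplane on $(0,\tau)$, and also at $0$ by right-continuity. Otherwise let $u$ be the infimum of the largest elements of bases. Then $w$ lies in a hyperplane on $[0,u)$. The interval $(u,\tau)$ cannot contain $m-1$ successive bases, since another basis could be placed before them. Apply the induction hypothesis to $[u,\tau)$. ∎

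**Necessity.** Theorem 1 gives a nonzero admissible identity in $m\ge1$ times. Divide it by $\prod_lS_0(t_l)^{k_l}$, and multiply by $\lambda_0(t_l)$ whenever $e_l=0$. This gives a nonzero multilinear function of $w(t_1),\dots,w(t_m)$, with $d=n_1$, that vanishes at all increasing tuples. Under separate censoring the powers of $\rho$ factor out, and we may take $d=0$.

If a member of $\mathcal H$ had $m$ successive bases, this multilinear function would be zero. Lemma 4 gives $\mathcal H\subset\mathcal R(m,d)$.

**Sufficiency and part 3.** The entries of $\tilde w=S_0^{d+1}S_1w$ are distinct monomials of degree $d+2$, each with one density factor. Therefore
$$F=\prod_{l=1}^m\det\big[\tilde w(t_{(l-1)r+1}),\dots,\tilde w(t_{lr})\big]$$
is a nonzero form. By Lemma 4, it is satisfied exactly on $\mathcal R(m,d)$. It is admissible under common censoring for large samples. For $d=0$ it is admissible under separate censoring once $n_0,n_1\ge2m$. Theorem 1 gives sufficiency.

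Compute the statistic (3) on as many disjoint blocks of subjects as possible. For each block, toss a coin with success probability $(1+V_F)/2$. The outcomes are i.i.d. with success probability at least $1/2$. This probability equals $1/2$ on $\mathcal R(m,d)$, and exceeds it elsewhere under full follow-up. The one-sided randomized binomial test proves part 3.

**The bound $2m$.** Suppose that $\min(n_0,n_1)<2m$ and that $\mathcal R(m,0)$ has a nonzero identity admissible under separate censoring. At most $\min(n_0,n_1)$ of its times involve both groups. Removing positive common factors leaves a nonzero relation
$$\sum_{\mathbf j\in\{0,1\}^k}c_{\mathbf j}\prod_{l=1}^k\lambda_{j_l}(t_l)=0,\qquad k\le2m-1 .$$

Let $\mathbf j$ be the lexicographically largest word with $c_{\mathbf j}\ne0$. It contains the adjacent pair $10$ at most $m-1$ times, so it splits into at most $m$ nondecreasing blocks. Take $\lambda$ to be a step function equal to an arbitrary positive vector on each block of times.

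Comparing coefficients in the entries of these vectors shows that $\sum c_{\mathbf j'}=0$, where $\mathbf j'$ runs over the distinct rearrangements of $\mathbf j$ within blocks. Every rearrangement other than $\mathbf j$ is lexicographically larger. Thus $c_{\mathbf j}=0$, a contradiction. ∎

## Appendix C. Proofs of Theorem 3 and the Corollary

**Theorem 3.** For sufficiency, apply Theorem 1 to $u_0(t_1)u_1(t_2)-u_1(t_1)u_0(t_2)$, with $u_j$ from (4). Each monomial has degree $1+|\gamma+1|$ in each group. For $\gamma=0$ the form is also admissible under separate censoring.

For necessity, let $F$ be a nonzero admissible identity. For each $\theta\ne1$ and small $c>0$, the hypothesis contains the pair
$$S_j(t)=(1+\gamma\theta^jct)^{-1/\gamma},$$
read as $e^{-\theta^jct}$ when $\gamma=0$. Here $\rho'(0)\ne0$, so the values of $(\rho(t_1),\dots,\rho(t_m))$ contain an open set.

Describe a monomial by $a_l=a_{l1}$ and by the indicator $j_l$ that it contains $f_1(t_l)$. Note that $a_l\ge j_l$. After division by $\prod_lS_0(t_l)^{k_l}\lambda_0(t_l)^{e_l}$, its value is
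$$\theta^{\sum_lj_l}\prod_l\rho(t_l)^{a_l+\gamma j_l}.$$

Power functions with distinct exponent vectors are linearly independent on open sets. So $F$ has two distinct monomials with
$$a_l+\gamma j_l=a_l'+\gamma j_l'\quad\text{for all }l .$$
Necessarily $j_l\ne j_l'$ for some $l$, and then $\gamma=\pm(a_l-a_l')$ is an integer. Under separate censoring $a_l=a_l'$, so $\gamma=0$. This argument uses only one value $\theta\ne1$.

When $\theta$ is free, we can also require $\sum j_l=\sum j_l'$. There are then indices $l,q$ with $(j_l,j_l')=(1,0)$ and $(j_q,j_q')=(0,1)$.

- If $\gamma\ge0$, then $n_1\ge a_l+a_q=a_l+a_q'+\gamma\ge\gamma+2$.
- If $\gamma<0$, then $n_1\ge a_l=a_l'-\gamma\ge|\gamma|$.

In both cases $n_1\ge1+|\gamma+1|$. Exchanging the groups preserves $\mathcal H_\gamma$ and gives the same bound for $n_0$. ∎

**Corollary.** Theorem 3 with $\gamma=-1$ covers exact tests. Multiplying $\lambda_1$ by $1+\epsilon$ on $[\tau/2,\tau)$ turns any null pair into an alternative. The power is continuous in $\epsilon$, so an unbiased test is exact.

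For part 2, apply part 1 to $\alpha+c\psi$, where $\psi$ is the statistic and $c>0$ is small. For part 3, apply it at each level $\alpha$ to the test that rejects when the p-value is at most $\alpha$.

Finally, let $Q^*$ be the given censoring law. The mean of a statistic under the laws $(1-u)Q^*+uQ_j$ is a polynomial in $u$. If it is constant near $u=0$, it has the same value at $u=1$. ∎

## References

Chen, K.-T. (1977). Iterated path integrals. *Bull. Amer. Math. Soc.* 83, 831–879.

Dabrowska, D. M. and Doksum, K. A. (1988). Estimation and testing in a two-sample generalized odds-rate model. *J. Amer. Statist. Assoc.* 83, 744–749.

Dobler, D. and Musta, E. (2024). A two-sample comparison of mean survival times of uncured subpopulations. *Electron. J. Stat.* 18, 3107–3169.

Gehan, E. A. (1965). A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. *Biometrika* 52, 203–223.

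Gill, R. and Schumacher, M. (1987). A simple test of the proportional hazards assumption. *Biometrika* 74, 289–300.

Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* 17, 34–43.

Harrington, D. P. and Fleming, T. R. (1982). A class of rank test procedures for censored survival data. *Biometrika* 69, 553–566.

Jennrich, R. I. (1984). Some exact tests for comparing survival curves in the presence of unequal right censoring. *Biometrika* 71, 57–64.

Li, Y. and Feng, J. (2005). A nonparametric comparison of conditional distributions with nonnegligible cure fractions. *Lifetime Data Anal.* 11, 367–387.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

Matabuena, M. and Madrid Padilla, O. H. (2019). Energy distance and kernel mean embeddings for two-sample survival testing. arXiv:1912.04160.

McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

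Naor, M. and Stockmeyer, L. (1995). What can be computed locally? *SIAM J. Comput.* 24, 1259–1277.

Shen, Y., Qin, J. and Costantino, J. P. (2007). Inference of tamoxifen's effects on prevention of breast cancer from a randomized controlled trial. *J. Amer. Statist. Assoc.* 102, 1235–1244.

Székely, G. J. and Rizzo, M. L. (2013). Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference* 143, 1249–1272.

ter Schure, J., Pérez-Ortiz, M. F., Ly, A. and Grünwald, P. D. (2024). The anytime-valid logrank test: error control under continuous monitoring with unlimited horizon. arXiv:2011.06931.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, R., Lagakos, S. W. and Gray, R. J. (2010). Testing and interval estimation for two-sample survival comparisons with small sample sizes and unequal censoring. *Biostatistics* 11, 676–692.

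Yao, A. C. (1981). Should tables be sorted? *J. ACM* 28, 615–628.
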